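\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Multilevel Estimator with the Optimal Rate of Convergence for Pairwise Interaction Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of finding the intensity and the product densities of a repulsive pairwise interaction point process is determined. Simulation methods in current use have an error of order $T^{-1/2}$ after time $T$. We show that, in every dimension, the best possible rate is that of a one-dimensional integral. The proposed estimator has root mean square error $T^{-3/2+o(1)}$ if the interaction function is merely nondecreasing, and $T^{-r-1/2+o(1)}$ if it has smoothness $r$. A deterministic version has errors $T^{-1+o(1)}$ and $T^{-r+o(1)}$. All computation is counted in $T$, and we prove that none of the four exponents can be improved. The results hold at every activity in a bounded window. For the stationary process they hold when $\beta G<e$, where $\beta$ is the activity and $G$ is the integral of one minus the interaction function.
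\end{abstract}

\section{Introduction}

Pairwise interaction processes are the standard models for regular point patterns. Even their intensity has no closed form in general, and it is usually found by simulation. Kang and Kim (2024) proposed an adaptive importance sampling for this purpose. They compared it with the Metropolis--Hastings algorithm (Geyer and M{\o}ller (1994)) and perfect sampling (Kendall and M{\o}ller (2000)) through the \emph{time-variance}, the product of the running time and the squared error. All three methods obey a central limit theorem, so their time-variances tend to positive constants. This leaves open how fast the intensity can be found by any method.

In this paper, we answer the question up to a factor $\varepsilon^{o(1)}$, where $\varepsilon$ is the required error. For an isotropic repulsive interaction function $\nu$ of finite range, the exponents in the following table are attained, and they cannot be improved.
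\begin{center}
\begin{tabular}{l|cc}
class of $\nu$ & randomized time & deterministic time\\ \hline
nondecreasing & $\varepsilon^{-2/3}$ & $\varepsilon^{-1}$\\
smoothness $r>0$ & $\varepsilon^{-2/(2r+1)}$ & $\varepsilon^{-1/r}$
\end{tabular}
\end{center}
These are also the costs of the single integral $\int_0^1\nu(s)\,ds$ (Bakhvalov (1959), Novak (1992)). Thus neither the dimension of the space nor the infinite number of interacting points affects the exponent, and the optimal time-variance tends to zero like a power of the running time.

Baddeley and Nair (2012) gave a fast approximation of the intensity, and Stucki and Schuhmacher (2014) gave bounds for it. Their errors do not decrease with further work. Michelen and Perkins (2022) and Anand {\it et al.} (2023) proved that samples can be generated quickly under strong spatial mixing, but an average of such samples still needs order $\varepsilon^{-2}$ terms. The deterministic algorithm of Jenssen {\it et al.} (2022) for the normalizing constant takes quasi-polynomial time. We know of no published method for this problem with an exponent below 2.

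The outer form of our estimator comes from information-based complexity. Plaskota {\it et al.} (2000) expanded a Feynman--Kac integral in powers of the potential and applied the construction of Smolyak (1963) to each term. Heinrich and Math\'e (1993) combined a deterministic main part with a sampled remainder for integral equations. An expansion of this kind needs weights, which Plaskota {\it et al.} treat as precomputed. Here each weight is itself an expectation under a Gibbs process, and the main difficulty is to compute it in time $\varepsilon^{-o(1)}$. We do so by rounding the points to grids on thin walls, chosen by the shifting idea of Baker (1994), and integrating to high precision between the walls. For these integrals we use differential equations for periods, following Sert\"oz (2019) and Lairez {\it et al.} (2019). Since we need a cost bound that is uniform in the number of variables, we prove one from classical Hodge theory.

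The rest of the paper is arranged as follows. Section 2 gives the setting and the main theorem. The estimator is defined in Section 3, and its error and cost are analyzed in Section 4. Section 5 treats the stationary process, and Section 6 proves the lower bounds. Section 7 concludes.

\section{Pairwise interaction point processes and the cost of estimation}

We take the range of interaction as the unit of length. An \emph{interaction function} is a measurable $\nu:[0,\infty)\to[0,1]$ with $\nu(s)=1$ for $s>1$. We put
\[
G(\nu)=\int_{\mathbb R^d}\bigl(1-\nu(\|\xi\|)\bigr)\,d\xi .
\]
Let $S=[-L,L)^d$ for a positive integer $L$, and let $\beta>0$. For a finite list $y$ of points of $\mathbb R^d$ and $x\in S^n$, define
\[
h^y(x)=\prod_{i<j}\nu(\|x_i-x_j\|)\prod_{i}\prod_{\eta\in y}\nu(\|x_i-\eta\|),
\]
\[
z_n^y=\frac1{n!}\int_{S^n}h^y(x)\,dx,\qquad Z^y(\nu)=\sum_{n\ge0}z_n^y\beta^n .
\]
The pairwise interaction process $X$ on $S$ has density proportional to $\beta^{n(x)}h^\emptyset(x)$ with respect to the unit rate Poisson process. Our target is
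\begin{equation}\label{eq:mu}
\mu_L(\nu)=E\Bigl[\prod_{\xi\in X}\prod_{\eta\in y}\nu(\|\xi-\eta\|)\Bigr]=\frac{Z^y(\nu)}{Z^\emptyset(\nu)} .
\end{equation}
If $\beta G(\nu)<e$, there is a unique Gibbs process on $\mathbb R^d$ with these parameters (Michelen and Perkins (2023, Theorem 1)). It is stationary, and $\mu_\infty(\nu)$ denotes the expectation in Eq~\eqref{eq:mu} for it. By the Georgii--Nguyen--Zessin formula, the product density at a list $y$ in the window is $\beta^{n(y)}h^\emptyset(y)\mu_L(\nu)$. In particular, if $y$ is the origin alone, then $\beta\mu_\infty(\nu)$ is the intensity of the stationary process.

We fix $\gamma\in(0,1)$ and $s_0\in(0,1]$, and assume that
\begin{equation}\label{eq:core}
\nu(s)\le\gamma,\qquad 0\le s\le s_0 .
\end{equation}
When $L=\infty$, we also fix $a<e$ and assume that $\beta G(\nu)<a$. Among such functions we consider two classes.
\begin{itemize}
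\item The class $\mathcal M$ consists of the nondecreasing functions. For it we put $r=1$.
\item For $r>0$, the class $\mathcal H_r$ consists of the functions whose $C^r$ norm on $[0,1]$ is less than a fixed bound. This norm controls the derivatives up to order $\lceil r\rceil-1$, and the H\"older constant of the last one with exponent $r+1-\lceil r\rceil$. A jump at $s=1$ is allowed.
\end{itemize}

An algorithm learns about $\nu$ through \emph{evaluations}: it submits a rational $s$ and an integer $b$, and receives $\lfloor2^b\nu(s)\rfloor$. Time is the worst-case number of bit operations. The parameters $d,\beta,y$, those of the class, and $L$ when it is finite, are fixed and rational. Constants may depend on them but not on $\nu$, and $C$ denotes a constant that may change from line to line.

\begin{theorem}\label{thm:main}
Let $\mathcal V$ be $\mathcal M$ or $\mathcal H_r$, and let $L$ be a positive integer or $\infty$.
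\begin{enumerate}
\item[(i)] A randomized algorithm estimates $\mu_L(\nu)$ for all $\nu\in\mathcal V$ with root mean square error at most $\varepsilon$, in time $\varepsilon^{-2/(2r+1)-o(1)}$. A deterministic algorithm has error at most $\varepsilon$ in time $\varepsilon^{-1/r-o(1)}$.
\item[(ii)] Unless $\mu_L$ is constant on $\mathcal V$, every randomized algorithm with this guarantee needs $\varepsilon^{-2/(2r+1)+o(1)}$ evaluations, and every deterministic one needs $\varepsilon^{-1/r+o(1)}$ evaluations.
\end{enumerate}
\end{theorem}

There is no condition on $\beta$ when $L$ is finite. The stationary examples of Kang and Kim (2024) all have $\beta G\le0.8\pi<e$. The exception in (ii) is easily ruled out for the intensity by the bounds $1/(1+\beta G)\le\mu_\infty\le1/(2-e^{-\beta G})$ of Stucki and Schuhmacher (2014). It suffices that the class has two members with $\beta G(\nu)<1-e^{-\beta G(\nu')}$.

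\section{The multilevel estimator}

Let $k=\lceil\log_2(1/\varepsilon)\rceil$, which we may assume to be large. In Sections 3 and 4 the window is bounded, but we allow $L=O(k)$ to grow with $k$.

\subsection{Expansion around a reference process}

Let $\nu_*$ be an interaction function. A \emph{diagram of order $q$} consists of an integer $1\le v\le2q$ and an ordered list $e_1,\dots,e_q$ of distinct pairs, taken from $x_1,\dots,x_v$ and $y$. No pair lies inside $y$, and every $x_i$ belongs to some pair. We write $|e|$ for the distance between the points of $e$. For bounded functions $g_1,\dots,g_q$ that vanish outside $[0,1]$, let
\begin{equation}\label{eq:B}
B_q(g_1,\dots,g_q)=\frac1{q!}\sum_{\text{diagrams}}\frac{\beta^v}{v!}\int_{S^v}w(x)\prod_{i=1}^q g_i(|e_i|)\,dx,
\end{equation}
where
\[
w(x)=\frac{Z^{y\cup x}(\nu_*)}{Z^y(\nu_*)}\prod_{e}\nu_*(|e|).
\]
The last product is over the pairs not inside $y$ and different from $e_1,\dots,e_q$. The form $B_q$ is symmetric and multilinear. Differentiate the series for $Z^y$, and separate the $v$ points that occur in the differentiated factors. This gives
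\begin{equation}\label{eq:der}
\frac1{q!}\frac{d^q}{dt^q}Z^y(\nu_*+tg)\Big|_{t=0}=Z^y(\nu_*)B_q(g,\dots,g).
\end{equation}
Termwise differentiation is valid along any segment of interaction functions, since the $q$-th derivative of the $n$-th term is $O(n^{2q}(\beta|S|)^n/n!)$.

Repulsion gives $0\le w\le1$. There are at most $2q(2q+n(y))^{2q}$ diagrams. Hence, for some $\Lambda=k^{O(1)}$ and every $\nu_*$,
\begin{equation}\label{eq:Bbound}
|B_q(g_1,\dots,g_q)|\le\Lambda^q\prod_i\|g_i\|_\infty,\qquad q\le k .
\end{equation}
Integrating first over one end of $e_1$ also gives $|B_1(g)|\le CL^d\|g\|_1$, where $\|\cdot\|_1$ is the norm of $L^1[0,1]$. We apply this to $\log Z^y$ and $\log Z^\emptyset$ along a segment. Since $\mu_L\le1$, we obtain
\begin{equation}\label{eq:lip}
|\mu_L(\nu)-\mu_L(\nu')|\le CL^d\|\nu-\nu'\|_1 .
\end{equation}

\subsection{Definition of the estimator}

Put $j_-=\lceil\log^2k\rceil$ and $j_+=\lceil3k/r\rceil$. For $j\le j_+$ we define an approximation $\nu_j$ on $[0,1]$.

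For $\mathcal H_r$, divide $[0,1]$ into $2^j$ equal intervals. On each of them, interpolate $\nu$ at equally spaced nodes by a polynomial of degree $\lceil r\rceil-1$, using $\lceil rj\rceil$ binary digits of the values.

For $\mathcal M$, first replace $\nu(s)$ by $\nu(4^{-k}\lfloor4^ks\rfloor)$ on $[0,1]$. This changes $\nu$ by at most $4^{-k}$ in $L^1$, and so changes $\mu_L$ by $o(\varepsilon)$ by Eq~\eqref{eq:lip}. Then put $\nu_j=2^{-j}\lfloor2^j\nu\rfloor$. Each step of $\nu_j$ can be located exactly by bisection.

In both cases $\|\nu-\nu_j\|_\infty\le C_02^{-rj}$ on $[0,1]$. Let $\eta_0$ be the least power of 2 that is at least $4C_02^{-rj_-}$. The reference interaction is
\[
\nu_*=\eta_0+(1-2\eta_0)\nu_{j_-}\quad\text{on }[0,1],
\]
and it equals 1 elsewhere. Its values on $[0,1]$ lie in $[\eta_0/2,1-\eta_0/2]$. Put $u_{j_-}=\nu_{j_-}-\nu_*$ and $u_j=\nu_j-\nu_{j-1}$ for $j_-<j\le j_+$, extended by zero. Then
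\begin{equation}\label{eq:u}
\|u_j\|_\infty\le C2^{-rj},\qquad \Bigl\|\nu-\nu_*-\sum_ju_j\Bigr\|_\infty\le C2^{-3k}.
\end{equation}
Each $u_j$ is the sum of at most $2^{j+1}$ \emph{pieces}, which are polynomials restricted to disjoint intervals. Any one piece, and the value of $u_j$ at a given distance, can be found in time $k^{O(1)}$.

Let $Q=\lceil4k/(rj_-)\rceil$. For $\mathbf j\in\{j_-,\dots,j_+\}^q$, write $|\mathbf j|=j_1+\dots+j_q$. Given a threshold $J$, define
\[
D^y=\sum_{q=1}^Q\sum_{|\mathbf j|\le J}B_q(u_{j_1},\dots,u_{j_q}),\qquad
U^y=\sum_{q=1}^Q\sum_{|\mathbf j|>J}B_q(u_{j_1},\dots,u_{j_q}).
\]
We compute $D^y$ and sample $U^y$. To sample it, choose in turn $q$, $\mathbf j$, $v$, a list of $q$ pairs, and $x\in S^v$, each uniformly. Let $Y^y=0$ if $|\mathbf j|\le J$ or if no diagram results. Otherwise let $Y^y$ be
\[
\frac{\beta^v}{q!\,v!}\,w(x)\prod_iu_{j_i}(|e_i|)
\]
divided by the probability density of the choices made. Then $E[Y^y]=U^y$.

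\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Construct $\nu_*$, and set $J=\lceil(k+k/\sqrt{\log k})/(r+1/2)\rceil$.
\item Compute $D^y$ by expanding each $u_j$ into its pieces.
\item Compute the average $\bar Y^y$ of $2^J$ independent copies of $Y^y$.
\item Set $\hat R^y=\operatorname{median}\{1/2,\ 1+D^y+\bar Y^y,\ 2\}$. Obtain $\hat R^\emptyset$ in the same way.
\item Return $\hat\mu=\mu_L(\nu_*)\hat R^y/\hat R^\emptyset$.
\end{enumerate}
The deterministic version uses $r$ in place of $r+1/2$ in Step 1, and omits $\bar Y^y$.

\section{Error and cost of the estimator}

The algorithm needs many normalizing constants of processes with piecewise polynomial interactions. Sections 4.1 and 4.2 provide the means to compute each in time $2^{o(k)}$. Section 4.3 deduces the rate of convergence.

\subsection{Integration of rational functions}

The notation of this subsection is local to it.

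\begin{theorem}\label{thm:rat}
Let $P,Q\in\mathbb Z[x_1,\dots,x_D]$ have degree at most $M$ and coefficients of at most $H$ bits. Suppose that $Q\ge1$ on $[0,1]^D$. Then $\int_{[0,1]^D}P/Q$ can be computed with error $2^{-H}$ in time $(2DM)^{O(D)}H^{O(1)}$.
\end{theorem}

\begin{proof}
Call a quantity \emph{polynomial} if it is at most $(2DM)^{O(D)}H^{O(1)}$, with absolute implied constants. Call a number \emph{moderate} if its modulus is at most 2 raised to a polynomial quantity. A product of polynomially many moderate numbers is moderate. So is the reciprocal of a nonzero element of $\mathbb Q(i)$ of polynomial length.

\emph{Step 1: an exponential integral.} If $w_i\in\mathbb R^2$ has density $\pi^{-1}(1+\|w_i\|^2)^{-2}$, then $x_i=(1+\|w_i\|^2)^{-1}$ is uniform on $[0,1]$. Make these substitutions, and add a Cauchy variable $w_0$. With $n=2D+2$, the integral becomes $\pi^{-D-1}\int_{\mathbb R^{n-1}}P_1/Q_1$, where
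\[
P_1=P\prod_{i=1}^D(1+\|w_i\|^2)^M,\qquad Q_1=Q\,(1+w_0^2)\prod_{i=1}^D(1+\|w_i\|^2)^{M+2}\ge1
\]
are polynomials in $w$. Let $m=2DM+4D+2$. Homogenize $P_1$ and $Q_1$ to forms $U$ and $V\ge0$ in $n$ variables, of the even degrees $m-n$ and $m$. Put $\Phi=\sum_{i=1}^nx_i^m$ and $V_t=\Phi+tV$. For $\operatorname{Re}t\ge0$, the substitution $x=\tau(w,1)$ gives
\begin{equation}\label{eq:exp}
\frac{mt}2\int_{\mathbb R^n}Ue^{-V_t}\,dx=\int_{\mathbb R^{n-1}}\frac{P_1}{Q_1}\,\frac{tQ_1}{\Phi(w,1)+tQ_1}\,dw .
\end{equation}
The last fraction differs from 1 by at most $\min\{1,\Phi(w,1)/|t|\}$. Also, $P/Q$ is moderate, and some coordinate of $w$ exceeds $R$ in modulus with probability $O(D/R)$. So there is a moderate $T$ such that it suffices to evaluate Eq~\eqref{eq:exp} at one $t$ with $\operatorname{Re}t\ge0$ and $|t|\ge T$.

\emph{Step 2: a differential equation.} Call a monomial $x^\alpha$ \emph{reduced} if all $\alpha_i\le m-2$. In the monomial basis of the forms of a given degree, replace each nonreduced $x^\alpha$ by $x^\alpha x_i^{1-m}\partial_iV_t$, where $i$ is the first index with $\alpha_i\ge m-1$. At $t=0$ the new family is still a basis. Let $\Delta(t)$ be the product of the determinants of these families over all degrees up to $nm$. It is an integer polynomial of polynomial degree with moderate coefficients, and $\Delta(0)\ne0$. No monomial of degree $nm$ is reduced. Hence, if $\Delta(t)\neq0$, the $\partial_iV_t$ have no common nonzero complex root, and $V_t=0$ is a smooth hypersurface in $\mathbb P^{n-1}$.

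Let $e_1,\dots,e_\kappa$ be the reduced monomials whose degree has the form $jm-n$. For them $1\le j\le n-1$. Integration by parts gives $\int B\,\partial_iV_t\,e^{-V_t}=\int\partial_iB\,e^{-V_t}$, which lowers the degree by $m$. Expand $Ve_b$ in the above basis, apply this rule, and repeat. We find that the vector $I(t)=(\int_{\mathbb R^n}e_be^{-V_t})_b$ satisfies
\begin{equation}\label{eq:ode}
\Delta(t)I'(t)=\Theta(t)I(t),\qquad\operatorname{Re}t>0 .
\end{equation}
By Cramer's rule, $\Theta$ is a matrix of integer polynomials, and $\Delta$ and $\Theta$ are computable in polynomial time. The entries of $I(0)$ are zero or products of numbers $(2/m)\Gamma(l/m)$, so they are computable in polynomial time too. Every monomial of $U$ is one of the $e_b$.

\emph{Step 3: growth of the solutions.} Let $t_0\in\mathbb Q(i)$ have polynomial length. Let $\rho$ be moderate, and suppose that $\Delta$ has no root within $4\rho$ of $t_0$. We claim that the matrix solution $Y$ of Eq~\eqref{eq:ode} with $Y(t_0)=\mathrm{Id}$ is moderate on $|t-t_0|\le2\rho$.

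Let $F$ be a form of degree $m$ that defines a smooth hypersurface. Let $H_F$ be its primitive cohomology in degree $n-2$, with the Hodge norm. For a form $A$ of degree $jm-n$, put
\[
[A]_F=(j-1)!\operatorname{Res}(A\Omega/F^j)\in H_F,
\]
where $\Omega$ is the contraction of $dx_1\wedge\dots\wedge dx_n$ with $\sum x_i\partial_i$. Nearby spaces $H_F$ are identified by flat transport. We use three known facts.
\begin{enumerate}
\item[(a)] (Griffiths (1969).) These classes span $H_F$, whose dimension is $\kappa$, and $[B\partial_iF]_F=[\partial_iB]_F$. The class $[A]_F$ is holomorphic in $F$, and its derivative in the direction of a form $F'$ is $-[AF']_F$.
\item[(b)] (Carlson and Griffiths (1980).) Let $A,A'$ have degrees $jm-n$ and $j'm-n$. The cup product of $[A]_F$ and $[A']_F$ is zero if $j+j'<n$, and is $c\operatorname{res}_F(AA')$ if $j+j'=n$. Here $\operatorname{res}_F$ is the unique linear functional on forms of degree $n(m-2)$ that vanishes on the ideal of the $\partial_iF$ and maps the Hessian determinant to $(m-1)^n$. The constant $c\ne0$ is explicit and independent of $F$. We need only that $1/c$ is moderate.
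\item[(c)] (Simpson (1990); see Sabbah and Schnell (2022, \S16).) The Higgs field of a polarized variation of Hodge structure of rank $\kappa$ on the punctured unit disc has norm at most $\frac12\binom{\kappa+1}3^{1/2}/(|t|\log(1/|t|))$.
\end{enumerate}
The logarithmic derivative of the norm of a flat section is bounded by an absolute multiple of the norm of the Higgs field. Applying (c) to subdiscs, we get the following. If a family is smooth over a disc, then flat transport within the concentric disc of half the radius changes norms by a factor $\exp(O(\kappa^{3/2}))$. This factor is moderate.

We first show that the norm of $[e_b]_{V_t}$ is moderate for $|t-t_0|\le2\rho$. In that disc $|\Delta(t)|\ge2^{-\deg\Delta}|\Delta(t_0)|$, so $1/\Delta(t)$ is moderate. Expanding the monomials $x_i^{nm}$ in the basis of Step 2 shows that $1/\|\nabla V_t\|$ is moderate on the unit sphere of $\mathbb C^n$. The same is then true for all forms $F$ whose coefficients are within $2\delta$ of those of $V_t$, for some $\delta$ with $1/\delta$ moderate.

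If $\deg A=m-n$, then $[A]_F$ is a holomorphic form of top degree, and its Hodge norm is its $L^2$ norm. Its Fubini--Study norm at a unit vector $x$ is $|A(x)|/\|\nabla F(x)\|$, up to a factor $2^{O(n)}$. The hypersurface has $m$ times the volume of $\mathbb P^{n-2}$. So the norm of $[A]_F$ is moderate for a monomial $A$. Now write $e_b=AF_1\cdots F_{j-1}$ with such an $A$ and monomials $F_i$ of degree $m$. By (a),
\[
[e_b]_{V_t}=\pm\,\partial_{s_1}\cdots\partial_{s_{j-1}}[A]_{V_t+\sum s_iF_i}\Big|_{s=0}.
\]
Apply the transport bound on complex lines through $s=0$, and then Cauchy's estimate on the polydisc $|s_i|\le\delta/n$. This gives a moderate bound for the norm of $[e_b]_{V_t}$.

Next let $\Gamma_0$ be the Hodge Gram matrix of the basis $[e_b]_{V_{t_0}}$. The Weil operator has determinant of modulus one, so $\det\Gamma_0$ is the modulus of the determinant of the cup product matrix. By (b), that matrix is block anti-triangular. Its anti-diagonal blocks are square, by the symmetry $\alpha_i\mapsto m-2-\alpha_i$. Apart from the constants $c$, their entries are elements of $\mathbb Q(i)$ of polynomial length, as they can be found by linear algebra in degree $n(m-2)$. The determinant is nonzero, so $1/\det\Gamma_0$ is moderate. The entries of $\Gamma_0$ are moderate, and hence so are those of $\Gamma_0^{-1}$.

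By (a), the vector of classes $[e_b]_{V_t}$ satisfies Eq~\eqref{eq:ode}. After transport to $t_0$, we therefore have $[e_b]_{V_t}=\sum_{b'}Y_{bb'}(t)[e_{b'}]_{V_{t_0}}$. The left side has moderate norm, and $\Gamma_0^{-1}$ is moderate. This proves the claim.

\emph{Step 4: numerical solution.} The roots of $\Delta$ have moderate reciprocals, and can be approximated in polynomial time (Pan (2002)). Choose a ray in the open right half-plane, with rational slope of polynomial length, whose angle with every root is at least a constant divided by $1+\deg\Delta$. Starting from 0, take one small step along it, and then steps in geometric progression until the modulus exceeds $T$. Polynomially many steps suffice if each has a length $\rho$ allowed in Step 3.

By the claim, the $l$-th term of the Taylor series of $Y$ over one step is at most $2^{-l}$ times a moderate number. Polynomially many terms can be computed exactly, in polynomial time, from the recurrence given by Eq~\eqref{eq:ode}. The final value of $I$ is $I(0)$ multiplied by polynomially many moderate matrices. So polynomially many digits of each factor suffice.
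\end{proof}

\subsection{Piecewise polynomial interaction functions}

We call $(\nu,y)$ \emph{$k$-simple} if the following hold. The interaction function $\nu$ is piecewise polynomial with rational knots and coefficients, and $\nu\le(1+\gamma)/2$ on $[0,s_0]$. The list $y$ has at most $k$ points, all rational. The full description of $\nu$ and $y$ has length at most $M$, where $k\le M\le\exp(O(\log^2k))$.

\begin{theorem}\label{thm:coef}
If $(\nu,y)$ is $k$-simple and $L\le k$, then $z_0^y,\dots,z_k^y$ can be computed with error $2^{-k}$ in time $\exp\bigl(k^{(d+1)/(d+2)}(\log k)^{O(1)}\bigr)$.
\end{theorem}

\begin{proof}
Fix $n\le k$. Discard the points of $y$ at distance more than 1 from $S$.

\emph{Step 1: levels.} Divide $S$ into half-open unit \emph{cells}. Let $\pi_l(\xi)$ be the center of the dyadic cube of side $2^{-l}$ containing $\xi$. Let $m_l$ be the image of Lebesgue measure on $S$ under $\pi_l$, and put $\delta_0=m_0$ and $\delta_l=m_l-m_{l-1}$. For cells $\mathbf c=(c_1,\dots,c_n)$ and levels $\mathbf l=(l_1,\dots,l_n)$, let
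\[
T(\mathbf c,\mathbf l)=\int_{c_1\times\dots\times c_n}h^y\,d(\delta_{l_1}\otimes\dots\otimes\delta_{l_n}).
\]
With $|\mathbf l|=\sum l_i$, we claim that
\begin{equation}\label{eq:mixed}
\sum_{\mathbf c}|T(\mathbf c,\mathbf l)|\le M^{Ck}2^{-|\mathbf l|/2}.
\end{equation}

Write each factor of $h^y$ as $\nu(s)=\int_0^1I(\nu(s)>t)\,dt$, with a separate $t$ for each pair. It is then enough to prove Eq~\eqref{eq:mixed} when each factor is an indicator with $M^{O(1)}$ jumps, all in $[0,1]$. Now $T(\mathbf c,\mathbf l)$ is the Lebesgue integral of an alternating sum of at most $2^n$ values of $h^y$. In these values, $x_i$ is rounded to $\pi_{l_i}(x_i)$ or, if $l_i\ge1$, to $\pi_{l_i-1}(x_i)$.

The sum vanishes unless every $i$ with $l_i\ge1$ has a \emph{witness}. This is a point $\zeta$, either in $y$ or a rounding of some other $x_j$, together with a jump $s$ of the corresponding factor, such that
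\[
\bigl|\,\|x_i-\zeta\|-s\,\bigr|\le\sqrt d\,2^{-l_i}.
\]
There are $M^{O(k)}$ ways to assign witnesses. Fix one, and draw an arrow from $i$ to $j$ if the witness of $i$ comes from $x_j$. The cycles are disjoint and have length at least two. In each cycle, drop the condition of an index with the least level. The remaining conditions carry at least half of $|\mathbf l|$. We can now integrate each conditioned $x_i$ before its witness, and it ranges over a shell of volume $O(2^{-l_i})$. Every other variable contributes $|S|$. This proves Eq~\eqref{eq:mixed}.

The function $h^y$ is Riemann integrable in any subset of its variables. So summing over all levels of some of the points restores Lebesgue measure for those points. In particular, $n!\,z_n^y=\sum_{\mathbf c,\mathbf l}T(\mathbf c,\mathbf l)$, with absolute convergence.

\emph{Step 2: negligible terms.} For large constants $C_1,C_2$, put
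\[
p=\lceil k^{1/(d+2)}\rceil+2,\qquad W=\lceil C_1k\log M\rceil,\qquad n_0=\lceil C_2(p^dW)^{1/2}\rceil .
\]
Call $\mathbf c$ \emph{crowded} if some set of at most $p^d$ cells receives more than $n_0$ points. Split each cell into $O(1)$ cubes of diameter at most $s_0$. In a crowded configuration, at least $n_0^2/(Cp^d)-k$ pairs share such a cube. So $h^y\le2^{-W}$ on $c_1\times\dots\times c_n$ if $C_2$ is large. The sum of $|T(\mathbf c,\mathbf l)|$ over crowded $\mathbf c$ is then at most $(2|S|)^n2^{-W}$.

Take the geometric mean of this bound and Eq~\eqref{eq:mixed} for the crowded terms, and use Eq~\eqref{eq:mixed} alone for the terms with $n+|\mathbf l|>W$. Summing over $\mathbf l$, we find that all these terms have total modulus at most
\begin{equation}\label{eq:negl}
M^{Ck}2^{-W/4}\le2^{-(d+3)k},
\end{equation}
provided that $C_1$ is large.

\emph{Step 3: walls and rooms.} For a direction $u\le d$ and a residue $b$ modulo $p$, the \emph{wall} $(u,b)$ is the union of the cells whose $u$-th coordinate is congruent to $b$. Give point $i$ the weight $1+l_i$. Call a wall \emph{light} if its points have total weight at most $W/p$. If $n+|\mathbf l|\le W$, there is a light wall in every direction. The indicator of the latter event is
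\[
\sum_A(-1)^{|A|-d}I(\text{all walls of $A$ are light}),
\]
where $A$ runs over the sets of walls with at least one wall in each direction.

The walls of $A$ cut the rest of $S$ into boxes of at most $p^d$ cells, which we call \emph{rooms}. Let $\Sigma_A$ be the sum of $T(\mathbf c,\mathbf l)/n!$ over the terms in which all walls of $A$ are light and no room has more than $n_0$ points. There are at most $2^{dp}$ sets $A$. By Eq~\eqref{eq:negl}, $\sum_A(-1)^{|A|-d}\Sigma_A$ is within $2^{-k-1}$ of $z_n^y$. It remains to compute one $\Sigma_A$.

In $\Sigma_A$, the levels of the points in the rooms are unrestricted, and we sum them out. Points in different rooms do not interact. Hence $\Sigma_A$ is the coefficient of $t^n$ in
\begin{equation}\label{eq:rooms}
\sum_\omega \operatorname{wt}(\omega)\,t^{n(\omega)}h^y(\omega)\prod_{\text{rooms }R}\ \sum_{j\le\min(n_0,k)}\frac{t^j}{j!}\int_{R^j}h^{y\cup\omega}(x)\,dx .
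\end{equation}
Here $\omega$ is a multiset of at most $k$ atoms $(l,\zeta)$, where $\zeta$ lies in a wall of $A$ and in the support of $\delta_l$, and all walls of $A$ are light. An atom of multiplicity $i$ contributes the factor $\delta_l(\{\zeta\})^i/i!$ to $\operatorname{wt}(\omega)$. The sum of the $|\operatorname{wt}(\omega)|$ and all room integrals are at most $2^{k^{O(1)}}$, and each term has $k^{O(1)}$ factors. So $k^{O(1)}$ binary digits of each factor suffice.

\emph{Step 4: the room integrals.} We use a variant of the approximation of Newman (1964). For an integer $P$, let
\[
N(s)=\prod_{i=-P}^P(s+2^i)^P,\qquad \chi(s)=\frac{N(s)^2}{N(s)^2+N(-s)^2}.
\]
The denominator is at least 1 on $\mathbb R$, and $0\le\chi\le1$. For $2^{-P}\le s\le2^P$, all the ratios $|2^i-s|/(2^i+s)$ are at most 1, and one of them is at most $1/3$. Thus $|\chi(s)-I(s>0)|\le9^{-P}$ for $2^{-P}\le|s|\le2^P$.

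In the piecewise polynomial $\nu(|s|)-1$, replace the indicator of each interval $(b,b')$ by $\chi(s-b)-\chi(s-b')$. Add 1 and take the even part. The result is a rational function of $s^2$ whose denominator is at least 1. For $|s|=O(k)$, it is bounded by $2^{M^C}$, with $C$ independent of $P$. It is within $2^{M^C-P}$ of $\nu(|s|)$, except within $2^{-P}$ of a knot.

Make this replacement in the $O(k^2)$ factors of a room integral, with $P=M^{O(1)}$ large enough. The change in the integral is below the required accuracy. The new integrand is a rational function of at most $dn_0$ variables, with degree and coefficient length $M^{O(1)}$. By Theorem~\ref{thm:rat}, each room integral costs $M^{O(n_0)}$.

\emph{Step 5: the sum over $\omega$.} In direction $u$, the walls of $A$ cut the cycle $\mathbb Z/p$ into closed arcs. Number them in cyclic order from a \emph{base} wall; consecutive arcs share an endpoint. A \emph{tile} is the set of cells whose residues lie in a given product of $d$ arcs. Each factor in Eq~\eqref{eq:rooms} involves one wall cell, two adjacent wall cells, or the wall cells around one room. It can therefore be assigned to a tile that contains all the cells it involves.

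Go through the tiles in lexicographic order, multiplying in the factors assigned to each. The content of a wall cell is chosen at the first tile containing it, and is summed out after the last. In between, the cell is \emph{active}. We keep a table of partial sums, indexed by the contents of the active cells, the power of $t$, and the weight used so far in each wall of $A$. Entries in which a wall is not light are discarded.

At any tile, the active cells lie in $3d$ walls: the base walls and the endpoints of the current arcs. This is clear for wall cells of the current tile. Any other active cell belongs to an earlier tile and to a later one. Let $u$ be the first direction in which the arcs of these two tiles differ. The $u$-th residue of the cell is a common endpoint of those arcs. Either it is the base wall, or the two arcs are consecutive and the current arc is one of them.

An atom of level $l$ has at most $2|S|2^{dl}$ positions, and the active atoms have total weight at most $3dW/p$. So the table has at most $k^{O(W/p)}(W+1)^{dp+1}$ entries. The logarithm of the total running time is
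\[
O\Bigl(\frac Wp\log k+p\log W+n_0\log M\Bigr)=k^{(d+1)/(d+2)}(\log k)^{O(1)} .\qedhere
\]
\end{proof}

\subsection{Rate of convergence}

We isolate the property of the window that Algorithm 1 needs.

\medskip\noindent
(P) For each constant $c$, the number $\log Z^{y'}(\nu')$ can be computed with error $2^{-ck}$ in time $2^{o(k)}$, whenever $(\nu',y')$ is $k$-simple and $\|\nu'-\nu\|_1\le1/k$.
\medskip

For a fixed $L$, this holds for every $\beta$. Indeed, $Z^{y'}\ge1$ and $z_n^{y'}\le|S|^n/n!$. So $O(k)$ digits of $O(k)$ coefficients suffice, and Theorem~\ref{thm:coef} provides them. The next theorem therefore proves Theorem~\ref{thm:main}(i) for finite $L$.

\begin{theorem}\label{thm:rate}
Suppose that $L=O(k)$ and that (P) holds. Then Algorithm 1 estimates $\mu_L(\nu)$ with root mean square error $o(\varepsilon)$ in time $\varepsilon^{-2/(2r+1)-o(1)}$. Its deterministic version has error $o(\varepsilon)$ and takes time $\varepsilon^{-1/r-o(1)}$.
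\end{theorem}

\begin{proof}
We write $\Xi$ for any factor of size $k^{O(Q)}=\exp(O(k/\log k))$.

\emph{The error.} Let $R^y=Z^y(\nu)/Z^y(\nu_*)$ and $g=\nu-\nu_*$. For large $k$, we have $\Lambda\|g\|_\infty\le2^{-rj_-/2}$. Eqs~\eqref{eq:der} and~\eqref{eq:Bbound} hold at every point of the segment from $\nu_*$ to $\nu$. The case $q=1$ shows that $Z^y$ changes by a factor between $1/2$ and $2$ on this segment. The case $q=Q+1$ and Taylor's theorem then give
\[
\Bigl|R^y-1-\sum_{q=1}^QB_q(g,\dots,g)\Bigr|\le2(\Lambda\|g\|_\infty)^{Q+1}=O(2^{-2k}).
\]
Replacing $g$ by $\sum_ju_j$ changes the sum by at most $\Xi2^{-3k}$, by Eqs~\eqref{eq:Bbound} and~\eqref{eq:u}. Thus
\[
R^y=1+D^y+U^y+O(2^{-2k}).
\]
The reciprocal of the sampling density of $Y^y$ is at most $\Xi$. Since $w\le1$, Eq~\eqref{eq:u} gives $|Y^y|\le\Xi2^{-rJ}$. So $\bar Y^y$ has mean $U^y$ and standard deviation at most $\Xi2^{-(r+1/2)J}=o(\varepsilon)$. In the deterministic version, $|U^y|\le\Xi2^{-rJ}=o(\varepsilon)$. Finally, $\mu_L(\nu)=\mu_L(\nu_*)R^y/R^\emptyset$, and division is Lipschitz on $[1/2,2]^2$. This proves the error bounds in exact arithmetic.

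\emph{The cost of $D^y$.} Expansion into pieces gives at most $\Xi2^J$ terms $B_q(\psi_1,\dots,\psi_q)$, and each is needed to $O(k)$ digits. By polarization,
\[
B_q(\psi_1,\dots,\psi_q)=\frac1{2^qq!}\sum_{\sigma\in\{-1,1\}^q}\sigma_1\cdots\sigma_q\,B_q(g_\sigma,\dots,g_\sigma),\qquad g_\sigma=\sum_i\sigma_i\psi_i .
\]
By Eq~\eqref{eq:der}, each form on the right is the $q$-th Taylor coefficient of
\[
f(t)=Z^y(\nu_*+tg_\sigma)/Z^y(\nu_*).
\]
Choose $\rho=1/(Cq)$ so that $\rho\|g_\sigma\|_\infty\le\eta_0/2$. For complex $|t|\le\rho$, the modulus of $\nu_*+tg_\sigma$ is bounded by the interaction function $\nu_*+(\eta_0/2)I_{[0,1]}$. The bound for $q=1$ used above shows that $f$ is holomorphic and bounded by 2 in this disc. For rational $t$ in the disc of length $k^{O(1)}$, property (P) applies to $\nu_*+tg_\sigma$.

Interpolate $f$ at $N$ equally spaced points of $[-\rho/8,\rho/8]$. By Hermite's remainder formula, the error on $|t|\le\rho/8$ is $O((2/7)^N)$. Errors in the data are multiplied by at most $C^N$. Passing to the $q$-th coefficient costs a further factor $(8/\rho)^q\le\Xi$. Hence $N=O(k)$ values, each with $O(k)$ digits, suffice. So $D^y$ is found with error $o(\varepsilon)$ in time $2^{J+o(k)}$.

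\emph{The cost of $Y^y$.} We draw $x$ from the centers of the dyadic cubes of side $2^{-k^2}$, which amounts to rounding a uniform point. The functions $\nu_*$ and $u_j$ have total variation $2^{O(k)}$. So rounding changes each pair factor by $2^{O(k)-k^2}$ in mean. Moving $x_i$ to $x_i'$ changes $Z^{y\cup x}(\nu_*)/Z^y(\nu_*)$ by at most
\[
\beta\int\bigl|\nu_*(\|\xi-x_i\|)-\nu_*(\|\xi-x_i'\|)\bigr|\,d\xi,
\]
which is of the same order. The resulting bias is $o(\varepsilon)$. After rounding, $(\nu_*,y\cup x)$ is $k$-simple. By (P), a copy of $Y^y$ costs $2^{o(k)}$, and so does $\mu_L(\nu_*)$.

The total time is $2^{J+o(k)}$, which is the stated bound in both versions.
\end{proof}

\section{The intensity of the stationary process}

We now show that a window with $L=O(k)$ is large enough, and that (P) holds in it. In this section we display the activity, now a complex variable $z$, and the window in the notation $Z^y_L(z)$.

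Michelen and Perkins (2023, Theorem 5) proved the following for a repulsive interaction with $G=1$ and for $a'<e$. There are $\delta,C>0$ such that, for every measurable activity function with values within $\delta$ of $[0,a']$, the normalizing constant of any bounded region $S$ has a logarithm bounded by $C|S|$. The two constants come from their Lemma 12, in which the interaction enters only through $G$. They are thus the same for all such interactions.

We rescale space, take $a'=(a+e)/2$, and use the activity function $z\prod_{\eta\in y}\nu(\|\xi-\eta\|)$. For the functions considered here, $G$ is bounded above and away from zero. So, with new constants, $\log Z^y_L(z)$ is holomorphic and
\begin{equation}\label{eq:zf}
|\log Z_L^y(z)|\le C|S|\qquad\text{if }\operatorname{dist}(z,[0,\beta])<\delta .
\end{equation}
This is uniform in $L$, in $y$, and in all $\nu$ with $\beta G(\nu)\le a'$ and $\nu\le(1+\gamma)/2$ on $[0,s_0]$.

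\begin{theorem}\label{thm:stat}
Suppose that $\nu$ satisfies Eq~\eqref{eq:core} and $\beta G(\nu)<a$. Then there is a constant $\theta<1$ such that
\begin{equation}\label{eq:loc}
|\mu_L(\nu)-\mu_\infty(\nu)|\le C\theta^L .
\end{equation}
Moreover, (P) holds for $L=O(k)$, with the time bound of Theorem~\ref{thm:coef}.
\end{theorem}

\begin{proof}
We use the interpolation method of Barvinok (2016, Lemma 2.2.3). There is a polynomial $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=\beta$ that maps a closed disc about 0 of radius greater than 1 into the region of Eq~\eqref{eq:zf}. After a small perturbation, its coefficients are rational. Let $f(z)=\sum f_nz^n$ be holomorphic in that region. Truncating the Taylor series of $f\circ\varphi$ at order $N$ gives
\begin{equation}\label{eq:cont}
\Bigl|f(\beta)-\sum_{n\le N}b_{n,N}f_n\Bigr|\le C\theta_0^N\sup|f|
\end{equation}
for some $\theta_0<1$. The numbers $b_{n,N}$ are rational, bounded by $C^N$, and computable in time $N^{O(1)}$.

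By the Mayer expansion (Ruelle (1969, Chapter 4)), the $n$-th coefficient of $\log Z_L^y-\log Z_L^\emptyset$ is
\[
\frac1{n!}\int_{S^n}\mathcal U_n(x)\Bigl(\prod_i\prod_{\eta\in y}\nu(\|x_i-\eta\|)-1\Bigr)dx .
\]
The Ursell function $\mathcal U_n$ vanishes unless the $x_i$ are connected by steps of length at most 1. The bracket vanishes unless some $x_i$ is within 1 of $y$. So this coefficient does not depend on $L$ once $L\ge n+C$. Eqs~\eqref{eq:zf} and~\eqref{eq:cont} now give $|\log\mu_{L+1}-\log\mu_L|\le CL^d\theta_0^L$. The processes on the windows have subsequential limits in the topology of local convergence, and every such limit is a Gibbs process (Dereudre (2019)). That process is unique, and the statistic in Eq~\eqref{eq:mu} is bounded and local. Hence $\mu_L\to\mu_\infty$, and Eq~\eqref{eq:loc} follows.

For large $k$, the functions $\nu'$ in (P) satisfy Eq~\eqref{eq:zf}. By Eq~\eqref{eq:cont}, we need $O(k)$ coefficients of $\log Z_L^{y'}(z)$, each to $O(k)$ digits. Substitute $z=t/(4|S|)$. The nonconstant coefficients of $Z_L^{y'}$ then have absolute sum at most $e^{1/4}-1<1/3$. Near such a series, the logarithm is Lipschitz for the $\ell^1$ norm of the coefficients. So it suffices to know $O(k)$ of the numbers $z_n^{y'}$ to $O(k\log k)$ digits. Apply Theorem~\ref{thm:coef} with $O(k\log k)$ in place of $k$.
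\end{proof}

Taking $L=Ck$ in Theorems~\ref{thm:rate} and~\ref{thm:stat} proves Theorem~\ref{thm:main}(i) for $L=\infty$. If $\nu$ is itself a given piecewise polynomial, no expansion is needed, and Theorem~\ref{thm:stat} gives the following.

\begin{corollary}
The intensity of a stationary Strauss process with rational parameters and $\beta G<e$ can be computed deterministically with error $\varepsilon$ in time $\exp\bigl((\log(1/\varepsilon))^{(d+1)/(d+2)+o(1)}\bigr)$.
\end{corollary}

\section{Optimality of the rates}

The classical lower bounds for integration use linearity, which $\mu_L$ lacks. We keep their family of small local perturbations, and replace linearity by the sequential information inequality of Wolfowitz (1947).

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $\mu=\mu_L$. Eq~\eqref{eq:lip}, combined with Eq~\eqref{eq:loc} when $L=\infty$, shows that on $\mathcal V$
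\begin{equation}\label{eq:mod}
\|\nu-\nu'\|_1\le\delta\le1/2\quad\Longrightarrow\quad|\mu(\nu)-\mu(\nu')|\le C\delta\log^d(1/\delta).
\end{equation}
Choose $\nu^0,\nu^1\in\mathcal V$ with $\mu(\nu^0)\ne\mu(\nu^1)$. For $\mathcal M$, we may assume that both are Lipschitz on $[0,1]$ with slopes bounded away from zero. To arrange this, average $\nu^i$ over $[s-\delta,s]$, taking it to be zero on the negative axis. Then multiply by $1-\delta$ and add $\delta\gamma s$. For small $\delta$ the results lie in $\mathcal M$, and their values of $\mu$ still differ, by Eq~\eqref{eq:mod}.

Let $N$ be large, and put $g=(\nu^1-\nu^0)/\lceil C_3N^r\rceil$. Going from $\nu^0$ to $\nu^1$ in steps $g$, we find a point $\nu^\circ$ of the segment such that
\[
D:=|\mu(\nu^\circ+g)-\mu(\nu^\circ)|\ge cN^{-r},
\]
where $c>0$ is a constant. Let $\phi_1,\dots,\phi_N$ be a smooth partition of unity on $[0,1]$. We take supports of length $O(1/N)$, with at most two of them containing any point, and $l$-th derivatives of size $O(N^l)$. For $\sigma\in\{0,1\}^N$, put
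\[
\nu_\sigma=\nu^\circ+g\sum_i\sigma_i\phi_i,\qquad F(\sigma)=\mu(\nu_\sigma).
\]
The function $\nu_\sigma$ lies pointwise between $\nu^0$ and $\nu^1$, and $\nu_\sigma-\nu^\circ$ has $C^r$ norm $O(1/C_3)$. The constraints on the norm, the slope and $G$ hold with uniform slack along the segment. So $\nu_\sigma\in\mathcal V$ if $C_3$ is large. By Eq~\eqref{eq:mod}, changing one bit of $\sigma$ changes $F$ by at most
\[
b=CN^{-r-1}\log^dN .
\]

Consider an algorithm with error at most $\varepsilon$ that makes at most $n$ evaluations, where we may assume that $n$ is large. On the functions $\nu_\sigma$, it can be simulated by reading at most $2n$ bits of $\sigma$. We take $N=\lceil n\log^{2d+1}n\rceil$, so that $b\sqrt{nN}=o(D)$.

Suppose first that the algorithm is deterministic, and run it on $\sigma=0$. Let $\sigma'$ be 0 on the bits read and 1 elsewhere. The output is the same for $0$ and $\sigma'$, whereas $|F(\sigma')-F(0)|\ge D-2nb\ge D/2$. Hence $\varepsilon\ge D/4\ge n^{-r-o(1)}$.

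Now let the algorithm be randomized, with output $\hat\mu$. Let the bits be independent and equal to 1 with probability $t$. The Efron--Stein inequality gives $\operatorname{Var}_tF\le Nb^2$. So the standard deviation of $\hat\mu$ is at most $b\sqrt N+\varepsilon$. The score of the observations is
\[
\mathcal S=\sum_{i\text{ read}}\frac{\sigma_i-t}{t(1-t)} .
\]
It is a sum of at most $2n$ martingale differences, so it has mean zero and variance at most $2n/(t(1-t))$. We have $\frac d{dt}E_t[\hat\mu]=\operatorname{Cov}_t(\hat\mu,\mathcal S)$. Apply the Cauchy--Schwarz inequality and integrate over $0<t<1$. This gives
\[
D-2\varepsilon\le\bigl|E_1[\hat\mu]-E_0[\hat\mu]\bigr|\le\pi\sqrt{2n}\,\bigl(b\sqrt N+\varepsilon\bigr).
\]
Since $b\sqrt{nN}=o(D)$, it follows that $\varepsilon\ge D/(C\sqrt n)\ge n^{-r-1/2-o(1)}$.
\end{proof}

\section{Conclusion}

For repulsive isotropic pairwise interaction processes of finite range, we found the exact exponents of the randomized and the deterministic cost of the intensity and the product densities, for monotone and for H\"older interaction functions. They equal the exponents of one-dimensional integration. In all these classes, the rate $T^{-1/2}$ of importance sampling, Markov chain Monte Carlo and perfect sampling is not optimal.

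The results are asymptotic. The factors $\varepsilon^{-o(1)}$ are large, and we do not claim that Algorithm 1 is faster than simulation at the accuracies used in practice. For the stationary process, the condition $\beta G<e$ is used only for uniqueness and for Eq~\eqref{eq:zf}. It would be of interest to establish these uniformly in the larger regimes studied by G\"obel {\it et al.} (2026). Interactions of infinite range, and interactions that do not satisfy Eq~\eqref{eq:core}, are left for further research.

\begin{thebibliography}{99}
\bibitem{AGPP} Anand, K., G\"obel, A., Pappik, M., Perkins, W. (2023). Perfect sampling for hard spheres from strong spatial mixing. arXiv:2305.02450.
\bibitem{BN} Baddeley, A., Nair, G. (2012). Fast approximation of the intensity of Gibbs point processes. Electron. J. Stat. 6.
\bibitem{Baker} Baker, B.S. (1994). Approximation algorithms for NP-complete problems on planar graphs. J. ACM 41.
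\bibitem{Bakh} Bakhvalov, N.S. (1959). On the approximate calculation of multiple integrals. Vestnik Moskov. Univ., no. 4.
\bibitem{Barv} Barvinok, A. (2016). Combinatorics and Complexity of Partition Functions. Springer.
\bibitem{CG} Carlson, J., Griffiths, P. (1980). Infinitesimal variations of Hodge structure and the global Torelli problem. In: Journ\'ees de g\'eom\'etrie alg\'ebrique d'Angers.
\bibitem{Der} Dereudre, D. (2019). Introduction to the theory of Gibbs point processes. In: Stochastic Geometry, Lecture Notes in Math. 2237.
\bibitem{GM} Geyer, C.J., M{\o}ller, J. (1994). Simulation procedures and likelihood inference for spatial point processes. Scand. J. Stat. 21.
\bibitem{GJ} G\"obel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W., Schiller, L. (2026). Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.
\bibitem{Gr} Griffiths, P. (1969). On the periods of certain rational integrals I, II. Ann. of Math. 90.
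\bibitem{HM} Heinrich, S., Math\'e, P. (1993). The Monte Carlo complexity of Fredholm integral equations. Math. Comp. 60.
\bibitem{JMR} Jenssen, M., Michelen, M., Ravichandran, M. (2022). Quasipolynomial-time algorithms for Gibbs point processes. arXiv:2209.10453.
\bibitem{KK} Kang, H.-G., Kim, S. (2024). An adaptive importance sampling for locally stable point processes. arXiv:2408.07372.
\bibitem{KM} Kendall, W.S., M{\o}ller, J. (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. Adv. Appl. Probab. 32.
\bibitem{LMS} Lairez, P., Mezzarobba, M., Safey El Din, M. (2019). Computing the volume of compact semi-algebraic sets. ISSAC 2019. arXiv:1904.11705.
\bibitem{MP1} Michelen, M., Perkins, W. (2022). Strong spatial mixing for repulsive point processes. arXiv:2202.08753.
\bibitem{MP2} Michelen, M., Perkins, W. (2023). Analyticity for classical gasses via recursion. Comm. Math. Phys. 399. Numbering as in arXiv:2008.00972.
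\bibitem{New} Newman, D.J. (1964). Rational approximation to $|x|$. Michigan Math. J. 11.
\bibitem{Nov} Novak, E. (1992). Quadrature formulas for monotone functions. Proc. Amer. Math. Soc. 115.
\bibitem{Pan} Pan, V.Y. (2002). Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. J. Symbolic Comput. 33.
\bibitem{PWW} Plaskota, L., Wasilkowski, G.W., Wo\'zniakowski, H. (2000). A new algorithm and worst case complexity for Feynman--Kac path integration. J. Comput. Phys. 164.
\bibitem{Ru} Ruelle, D. (1969). Statistical Mechanics: Rigorous Results. Benjamin.
\bibitem{SS} Sabbah, C., Schnell, C. (2022). Degenerating complex variations of Hodge structure in dimension one. arXiv:2206.08166.
\bibitem{Ser} Sert\"oz, E.C. (2019). Computing periods of hypersurfaces. Math. Comp. 88.
\bibitem{Sim} Simpson, C. (1990). Harmonic bundles on noncompact curves. J. Amer. Math. Soc. 3.
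\bibitem{Smo} Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl. 4.
\bibitem{StS} Stucki, K., Schuhmacher, D. (2014). Bounds for the probability generating functional of a Gibbs point process. Adv. Appl. Probab. 46.
\bibitem{Wol} Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. Ann. Math. Statist. 18.
\end{thebibliography}

\end{document}
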